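\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=red,urlcolor=blue]{hyperref}
\usepackage{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{{\bf A}}
\newcommand{\mH}{{\bf H}}
\newcommand{\mI}{{\bf I}}
\newcommand{\mK}{{\bf K}}
\newcommand{\mN}{{\bf N}}
\newcommand{\mV}{{\bf V}}
\newcommand{\mX}{{\bf X}}
\newcommand{\mY}{{\bf Y}}
\newcommand{\mPi}{{\bf \Pi}}
\newcommand{\mSig}{{\bf \Sigma}}
\newcommand{\mDel}{{\bf \Delta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ve}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
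\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{assumption}{assumptions}

\begin{document}

\title{Superlinear Speedup for Randomized Kaczmarz with Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized Kaczmarz (RK) with averaging computes $q$ row updates in parallel and applies a relaxed average of them. We determine how much faster than sequential RK it can be when both methods are optimally relaxed. With a fixed relaxation parameter, the speedup in the true mean-square rate is at most $q$ for every matrix. With a schedule of relaxation parameters, the speedups at different scales of the spectrum multiply: $q$ threads can be nearly $q^J$ times faster than one on a matrix with $J$ distinct singular values. For every $K$, there are systems in $n$ unknowns on which at most $n$ threads need polylogarithmically many iterations, while sequential RK needs $\Omega(n^K)$, even with adaptive relaxation. We also prove a converse for every matrix. For incoherent matrices, the worst-case cost of replacing $W$ averaged row updates by sequential ones is $W^{\Theta(\log W)}$, up to one factor logarithmic in the condition number.
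\end{abstract}

\section{Introduction}
Row-action methods are widely used for linear systems that are too large to factor. Let $\mA\in\R^{m\times n}$ have full column rank and nonzero rows $\mA_i$, let $b\in\R^m$, and consider
\begin{equation*}
\mA x=b .
\end{equation*}
We write $x^\star$ for the least-squares solution and $e^k\eqdef x^k-x^\star$ for the error of an iterate $x^k$. The system is assumed to be consistent except in \Cref{thm:fixed}(b). We use the notation
\begin{equation*}
a_i\eqdef\frac{\mA_i^\top}{\norm{\mA_i}},\qquad
\mH\eqdef\frac{\mA^\top\mA}{\norm{\mA}_F^2},\qquad
\kappa\eqdef\frac{\norm{\mA}_F^2}{\sigma_{\min}^2(\mA)} .
\end{equation*}
Thus $\mH$ has trace one and smallest eigenvalue $1/\kappa$. Logarithms are natural unless a base is shown, and arithmetic is exact.

\subsection{Randomized Kaczmarz}
The randomized Kaczmarz (RK) method \cite{Kac,SV} draws row $i$ with probability $p_i=\norm{\mA_i}^2/\norm{\mA}_F^2$ and moves toward the hyperplane of that equation. With relaxation parameter $\alpha_k$, its error obeys
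\begin{equation*}
e^{k+1}=e^k-\alpha_k\ve{a_i}{e^k}a_i .
\end{equation*}
We write $a$ for the random vector $a_i$, so that $\E[aa^\top]=\mH$. For $\alpha_k=1$, Strohmer and Vershynin \cite{SV} proved that $\E\norm{e^k}^2\le(1-1/\kappa)^k\norm{e^0}^2$.

\subsection{Averaging and Speedup}
RK with averaging, studied by Moorman, Tu, Molitor and Needell \cite{MTMN}, lets $q$ threads compute such updates from the same iterate. \Cref{alg:rka} states the method with a relaxation parameter that may change between iterations.

\begin{algorithm}
\begin{algorithmic}[1]
\State \textbf{Input} $\mA$, $b$, $x^0$, threads $q$, probabilities $p_i$, weights $w_i$, schedule $\alpha_0,\dots,\alpha_{T-1}$
\For{$k=0,\dots,T-1$}
\State Draw a list $\tau_k$ of $q$ independent indices with probabilities $p_i$
\State $x^{k+1}\gets x^k-\frac{\alpha_k}{q}\sum_{i\in\tau_k}w_i\frac{\mA_ix^k-b_i}{\norm{\mA_i}^2}\mA_i^\top$
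\EndFor
\State \textbf{Output} $x^T$
\end{algorithmic}
\caption{RK with Averaging and a Relaxation Schedule}\label{alg:rka}
\end{algorithm}

Except in \Cref{sec:fixed}, we take the standard choice $w_i=1$ and $p_i=\norm{\mA_i}^2/\norm{\mA}_F^2$. To compare different numbers of threads fairly, we give each its own best schedule for the matrix at hand.

\begin{definition}\label{def:T}
The \emph{halving time} $T_q=T_q(\mA)$ is the least $T$ for which some real numbers $\alpha_0,\dots,\alpha_{T-1}$ make \Cref{alg:rka} with $q$ threads satisfy
\begin{equation}\label{eq:half}
\E\norm{e^T}^2\le\tfrac12\norm{e^0}^2\qquad\text{for every }x^0 .
\end{equation}
The \emph{speedup} is $T_1/T_q$, and the \emph{work} is $qT_q$.
\end{definition}

Repeating the schedule reduces the mean-square error by a factor $\delta$ in $T_q\lceil\log_2(1/\delta)\rceil$ iterations. The bound of \cite{SV} gives $T_1\le\lceil\kappa\rceil$.

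The threads do not see one another's rows, and they all start from the same iterate. It is therefore natural to expect that $q$ averaged updates are worth at most $q$ sequential ones, so that the speedup is at most about $q$. We ask whether this is true.

\subsection{Contributions}
For a fixed relaxation parameter, we prove that it is true for every matrix and every choice of weights and probabilities. The comparison is between exact mean-square rates, and it is sharp (\Cref{thm:fixed}).

For schedules, we prove that it is false for every $q\ge2$. Two threads can already be faster than one by a factor exponential in $n$ (\Cref{thm:compound}). Polylogarithmically many threads can reduce the total work from $\kappa^{1-o(1)}$ to $\kappa^{o(1)}$ (\Cref{thm:gap} and \Cref{cor:gap}). The sequential lower bound in that result holds in probability, even if the relaxation parameters are chosen adaptively with knowledge of $x^\star$. Averaging can thus save almost all of the row updates, even on a single processor.

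Finally, we find the limit of this effect. For every matrix, $T_1$ is at most $\log(e\kappa)$ times a quasi-polynomial in the work $qT_q$ and the coherence of $\mA$ (\Cref{thm:converse}). Our examples attain this bound up to the constant in the exponent.

\subsection{Organization}
\Cref{sec:fixed} treats a fixed relaxation parameter. \Cref{sec:sched} gives general upper and lower bounds for schedules. \Cref{sec:super} uses them to exhibit superlinear speedups, and \Cref{sec:limit} states the converse. The proofs are in the appendices.

\subsection{Related Work}
Convergence guarantees for averaged Kaczmarz updates, and relaxation parameters that optimize them, appear in \cite{RT,Nec,MTMN}. The method is an instance of mini-batch stochastic gradient descent, for which \cite{MBB,JKKNS} describe a regime of linear speedup followed by saturation. With a constant step size, these mean-square guarantees improve at most linearly in $q$. \Cref{thm:fixed} proves the corresponding statement for the true rates on each matrix. It is a randomized analogue of the Stein--Rosenberg comparison of the Jacobi and Gauss--Seidel methods \cite{SR}, and it needs no sign conditions.

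Momentum enlarges the range of $q$ in which mini-batching is useful \cite{BCW,GD,MMNK}. Projecting onto several equations at once can gain more than a linear factor \cite{NW}, but this uses inner products between rows. \Cref{alg:rka} uses neither device.

Long steps have a long history in deterministic iterations \cite{Young,LF,AGZ,Oymak}. Necoara \cite{Nec} applied Chebyshev steps to averaged Kaczmarz updates and bounded the error of the expected iterate.

The closest work to our upper bound is the Big-Step-Little-Step method of Kelner et al.\ \cite{BSLS}. It interleaves step sizes recursively for problems with several scales and includes a stochastic least-squares variant. The nested form of our schedules comes from that work. What we need in addition is the sharp dependence on $q$ at each scale, together with lower bounds against all sequential schedules.

Our converse uses polynomials that are small on short intervals near the eigenvalues. The same objects arise in Greenbaum's analysis of the Lanczos method in finite precision \cite{Green} and in the degree lower bound of Musco, Musco and Sidford \cite{MMS}. Here the intervals are produced by sampling instead of rounding.

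\section{Fixed Relaxation Parameter}\label{sec:fixed}
In this section the probabilities $p_i>0$ and weights $w_i>0$ are arbitrary, and $\alpha_k=\alpha$ for all $k$. The true mean-square rate on consistent systems and its optimal value are
\begin{equation*}
\rho_q(\alpha)\eqdef\lim_{k\to\infty}\Big(\max_{\norm{e^0}=1}\E\norm{e^k}^2\Big)^{1/k},
\qquad \rho_q\eqdef\inf_{\alpha\in\R}\rho_q(\alpha)<1 .
\end{equation*}
For inconsistent systems we impose the coupling $p_iw_i\propto\norm{\mA_i}^2$ of \cite{MTMN}. When $\rho_q(\alpha)<1$, the true convergence horizon is $h_q(\alpha)\eqdef\lim_k\E\norm{e^k}^2$.

\begin{theorem}\label{thm:fixed}
For every matrix and all positive weights and probabilities, the following hold.
\begin{enumerate}
\item[(a)] The quantity $q\rho_q/(1-\rho_q)$ is nondecreasing in $q$. In particular, $\rho_q\ge\rho_1^{\,q}$.
\item[(b)] If $p_iw_i\propto\norm{\mA_i}^2$ and $\rho_q(\alpha)<1$, then
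\begin{equation*}
1-\rho_1(\alpha/q)\ge\frac{1-\rho_q(\alpha)}{q}\qquad\text{and}\qquad h_1(\alpha/q)\le h_q(\alpha).
\end{equation*}
\end{enumerate}
\end{theorem}

The proof is in \Cref{app:fixed}. Part (a) is sharp. For the standard weights and probabilities and $\mH=\mI/n$, one has $\rho_q(\alpha)=(1-\alpha/n)^2+\alpha^2(n-1)/(qn^2)$, so $q\rho_q/(1-\rho_q)=n-1$ for all $q$. Part (b) shows that sequential under-relaxation also reproduces the smaller horizon obtained by averaging.

\section{Convergence with Relaxation Schedules}\label{sec:sched}
Suppose that $\mH$ has widely separated eigenvalues $\lambda_1>\dots>\lambda_J$, each of multiplicity $d$, with consecutive ratio $R$. A step of order $1/\lambda_j$ makes progress at scale $j$. It also inflates the squared error at scale $j-1$ by a factor of order $R^2$. Undoing this takes about $2(1+d/q)\log R$ steps of order $1/\lambda_{j-1}$, and each of those must be undone in turn at scale $j-2$. When $d\gg q$, the threads therefore save a factor of nearly $q$ at every scale. The two lemmas below make this precise.

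\subsection{Nested Schedules}
We allow each scale to be a cluster of eigenvalues, since \Cref{sec:limit} deals with arbitrary spectra.

\begin{assumption}\label{ass:levels}
The space $\R^n$ is an orthogonal sum of subspaces, called \emph{modes}, whose projectors satisfy $\mH\mPi_r=\mu_r\mPi_r$. The modes are partitioned into \emph{levels} $1,\dots,J$. There are numbers $B\ge1$, $\nu>0$, $\nu_r\ge\min\{1,\nu\}$ and $\lambda_1>\dots>\lambda_{J+1}>0$ such that $R_j\eqdef\lambda_j/\lambda_{j+1}\ge B$ and
\begin{equation*}
\norm{\mPi_ra_i}^2\le q\nu_r\mu_r\ \text{ for all }i,r,\qquad
\frac{\lambda_j}{B}\le\mu_r\le\lambda_j\ \text{ for $r$ in level $j$},\qquad
\sum_{r\text{ in level }j}\nu_r=\nu .
\end{equation*}
\end{assumption}

No level corresponds to $\lambda_{J+1}$, so $R_J$ is a free parameter.

\begin{definition}\label{def:nested}
Under \Cref{ass:levels}, fix $\eps\in(0,1/7]$ and put
\begin{equation*}
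\nu'=(1+7\eps)\nu,\quad \eta=\frac{\eps}{8J},\quad t_*=\frac1{1+\nu'},\quad
t_\circ=\min\Big\{t_*,\frac\eta\nu\Big\},\quad \omega=\frac{\min\{1,\nu\}^2}{6B^2}.
\end{equation*}
Choose positive integers $N^\circ$ and $N_j^*$ with
\begin{equation}\label{eq:counts}
(1-t_\circ/B)^{N^\circ}\le t_\circ/3,\qquad (1-t_*/B)^{N_j^*}\le\omega/R_j^2,
\end{equation}
and set $N_j=2N^\circ+N_j^*$. The \emph{steps of level $j$} form three phases: $N^\circ$ steps with $\alpha=t_\circ/\lambda_j$, then $N_j^*$ steps with $\alpha=t_*/\lambda_j$, then $N^\circ$ steps with $\alpha=t_\circ/\lambda_j$.

The schedule $\cS_0$ is empty. The schedule $\cS_j$ consists of a copy of $\cS_{j-1}$ followed by the steps of level $j$, with another copy of $\cS_{j-1}$ after each of them.
\end{definition}

The first phase limits the error that leaks into other levels, and the last phase lowers the error left behind. For large $R_j$, nearly all of the steps belong to the middle phase, which uses the fastest step size.

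\begin{lemma}\label{lem:nested}
Under \Cref{ass:levels}, suppose that
\begin{equation}\label{eq:gap}
(t_\circ R_j)^2\ge 4N_j/\eta\qquad\text{for }j=1,\dots,J .
\end{equation}
Then $\cS_J$ satisfies \eqref{eq:half}, and so $T_q\le\prod_{j=1}^J(N_j+1)$.
\end{lemma}

The proof is in \Cref{app:nested}.

\subsection{General Lower Bound}
The next lemma shows that a product over the scales cannot be avoided, whatever the values and order of the steps.

\begin{lemma}\label{lem:count}
Let $g:\R\to\R$ satisfy $g(t)\ge(1-t)^2$. Let $L>0$, let $\alpha_0,\dots,\alpha_{T-1}$ be real, and let $y_1,\dots,y_J>0$ satisfy $y_j\ge20Ty_{j+1}$. Suppose that
\begin{equation*}
\prod_{k=0}^{T-1}g(\alpha_ky_j)\le\frac34\ \text{ for all }j,\qquad g(\alpha_ky_j)\ge e^{-L}\ \text{ for all }j,k .
\end{equation*}
Then
\begin{equation*}
T\ge\prod_{j=1}^{J-1}\frac2L\log\frac{y_j}{20Ty_{j+1}} .
\end{equation*}
\end{lemma}

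The proof is in \Cref{app:count}.

\section{Superlinear Speedup}\label{sec:super}
All of our examples are sign matrices with scaled columns.

\begin{definition}\label{def:A}
Given integers $d\ge2$ and $J\ge1$ and a number $R>1$, let $n=dJ$ and $\lambda_j=\lambda_1R^{1-j}$, normalized by $d\sum_{j=1}^J\lambda_j=1$. Split the coordinates into $J$ blocks of size $d$. The rows of $\mA(d,J,R)$ are the $2^n$ vectors whose entries in block $j$ are $\pm\sqrt{\lambda_j}$.
\end{definition}

The rows have unit norm, and $\mH$ equals $\lambda_j\mI$ on block $j$. Taking each block as one mode and one level, \Cref{ass:levels} holds with $B=1$ and $\nu=d/q$.

The halving times depend only on the moments of $a$ up to order four. Replacing the $2^n$ sign patterns by a four-wise independent family \cite{ABI} therefore gives a matrix with $O(n^2)$ rows and the same $T_q$ for every $q$.

\subsection{A Fixed Number of Threads}

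\begin{theorem}\label{thm:compound}
For every $q\ge2$ and $\delta\in(0,1)$ there is an integer $d$ with the following property. For all sufficiently large $J$, and all $R$ sufficiently large in terms of $J$, the matrix $\mA(d,J,R)$ satisfies
\begin{equation*}
\frac{T_1}{T_q}\ge(q-\delta)^J .
\end{equation*}
\end{theorem}

The proof is in \Cref{app:compound}. In particular, no function of $q$ alone bounds the speedup.

\subsection{A Growing Number of Threads}
We now choose the parameters so that relaxation is almost useless to a single thread. Call a relaxation rule \emph{adaptive} if $\alpha_k$ may depend on $\mA$, on $x^\star$, on the rows drawn before iteration $k$, and on independent randomness. It may not depend on the row about to be drawn.

\begin{theorem}\label{thm:gap}
There is an absolute constant $C_0$ such that the following holds for all integers $J\ge1$ and $R\ge C_0J^3$. Let $d=1200R^2$ and $\mA=\mA(d,J,R)$.
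\begin{enumerate}
\item[(a)] With $q=d$ threads, $T_q\le(C_0J\log R)^J$. With $q=dR$ threads, $T_q\le8^J$.
\item[(b)] With one thread, $T_1>(R/2)^J$. Moreover, there is an $x^0$ with $\norm{e^0}=1$ such that, for every adaptive rule, every $T$ and every $\delta>0$,
\begin{equation}\label{eq:adaptive}
\mathbb{P}\Big(\min_{k\le T}\norm{e^k}^2\le\delta\Big)\le\delta\exp\Big(\frac{T}{25(R/2)^J}\Big)+2JTe^{-30R^2}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in \Cref{app:gap}. The schedule for $q=dR$ is simple. Its $k$th step, for $1\le k<8^J$, is $\frac{R}{R+2}\lambda_j^{-1}$, where $8^{j-1}$ is the largest power of $8$ dividing $k$.

These matrices have $n=1200JR^2$ and $R^J\le\kappa\le2400R^{J+1}$. Fixing $J=2K$, or taking $R=\lceil C_0J^3\rceil$, gives the two parts of the following corollary.

\begin{corollary}\label{cor:gap}
\begin{enumerate}
\item[(a)] For every integer $K\ge1$ there are matrices with $n\to\infty$ columns, and thread counts $q\le n$, such that $T_q=O(\log^{2K}n)$ and $T_1=\Omega(n^K)$.
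\item[(b)] There are matrices with $\kappa\to\infty$, and thread counts $q=O(\log^9\kappa)$, such that $qT_q=\kappa^{o(1)}$ and $T_1\ge\kappa^{1-o(1)}$.
\end{enumerate}
\end{corollary}

Since $T_1\le\lceil\kappa\rceil$, the speedup in part (b) is the largest possible in terms of $\kappa$, up to a factor $\kappa^{o(1)}$. The work in part (a) is optimal up to logarithms, because every matrix satisfies
\begin{equation}\label{eq:span}
qT_q\ge n/2 .
\end{equation}
Indeed, the component of $e^0$ orthogonal to the $qT$ sampled rows never changes. Summing \eqref{eq:half} over an orthonormal basis of initial errors gives $n-qT\le n/2$.

\section{The Largest Possible Speedup}\label{sec:limit}
We now let $\mA$ be arbitrary. Its \emph{coherence} is
\begin{equation*}
\chi\eqdef\max_i a_i^\top\mH^{-1}a_i ,
\end{equation*}
the largest ratio of a leverage score to its sampling probability. One always has $\chi\ge n$, with equality for the matrices of \Cref{def:A}. If the rows have equal norms, then $\chi\le m$.

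A run that samples $qT$ rows is barely affected by a small change of the sampling probabilities. Such a change moves the eigenvalues of $\mH$. A successful schedule must therefore also succeed at points that are not close to any of the numbers $1/\alpha_k$.

\begin{lemma}\label{lem:move}
Suppose that $\alpha_0,\dots,\alpha_{T-1}$ satisfy \eqref{eq:half} with $q$ threads, and let $Q=576q^2T^3\chi^4$. For every eigenvalue $\mu\le1/(2\chi)$ of $\mH$ there is a point $y\in[\mu/Q,\mu]$ with
\begin{equation*}
\prod_{k=0}^{T-1}(1-\alpha_ky)^2\le\frac34\qquad\text{and}\qquad|1-\alpha_ky|\ge\frac1Q\ \text{ for all }k .
\end{equation*}
\end{lemma}

The proof is in \Cref{app:move}. Together with \Cref{lem:count}, it shows that the spectrum has only $O(\log 2T_q)$ scales, and it controls the gaps between them. \Cref{lem:nested} then supplies a sequential schedule.

\begin{theorem}\label{thm:converse}
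There is an absolute constant $C$ such that, for every matrix $\mA$ and every $q$,
\begin{equation*}
T_1\le(2\chi qT_q)^{C\log(2T_q)}\log(e\kappa).
\end{equation*}
\end{theorem}

The proof is in \Cref{app:converse}. For incoherent matrices, the bound depends essentially only on the work, and it is attained.

\begin{corollary}\label{cor:sharp}
Write $W=qT_q$, and suppose that $W\ge2$. Every matrix with $\chi=O(n)$ satisfies
\begin{equation*}
T_1\le W^{O(\log W)}\log(e\kappa).
\end{equation*}
There are matrices and thread counts with $\chi=n$, $W\to\infty$ and $\log\kappa=O(\log^2W)$ for which
\begin{equation*}
T_1\ge W^{\Omega(\log W)} .
\end{equation*}
\end{corollary}

The first bound follows from \Cref{thm:converse} and \eqref{eq:span}. For the second, take $R=2^J$ and $q=dR$ in \Cref{thm:gap}. For large $J$, this gives $8^J\le W\le1200\cdot64^J$, $\log\kappa=O(J^2)$ and $T_1>2^{J(J-1)}$.

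\section{Conclusion}
The value of averaging depends on whether the relaxation parameter may vary. If it is fixed, $q$ threads never outperform $q$ optimally relaxed sequential updates in mean-square rate. If it follows a schedule, the gains at different scales multiply. The worst-case gap between sequential and averaged work is then quasi-polynomial, in the sense of \Cref{cor:sharp}.

These are worst-case results. Our schedules use knowledge of the spectrum and take very long steps, and we have not studied them in floating-point arithmetic. We also do not know whether $\chi$ can be removed from \Cref{thm:converse}, or whether two threads can achieve $T_2\le T_1^{1-c}$ for a fixed $c>0$ as $T_1\to\infty$.

\appendix

\section{Proof of \Cref{thm:fixed}}\label{app:fixed}
Let $\mK=w_ia_ia_i^\top$ for a random index $i$, and let $\bar\mK=\E\mK$. For a consistent system, one iteration maps the second moment matrix of the error by
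\begin{equation*}
\cL_{q,\alpha}(\mV)=(\mI-\alpha\bar\mK)\mV(\mI-\alpha\bar\mK)+\frac{\alpha^2}{q}\E\big[(\mK-\bar\mK)\mV(\mK-\bar\mK)\big].
\end{equation*}
This map is self-adjoint and preserves the semidefinite order. Since $\E\norm{e^k}^2=\ve{e^0}{\cL_{q,\alpha}^k(\mI)e^0}$, its spectral radius is $\rho_q(\alpha)$.

If $\cL_{q,\alpha}(\mV)\preceq\rho\mV$ for some $\mV\succ0$, then $\rho_q(\alpha)\le\rho$. Conversely, for $\rho>\rho_q(\alpha)$, the matrix $\mV=\sum_{k\ge0}\rho^{-k}\cL_{q,\alpha}^k(\mI)$ has this property.

Let $q'\le q$, $s=q/q'$, $c\ge0$ and $\beta=\alpha/(1+(s-1)c)$. For symmetric $\mX,\mY$ and $\mV\succeq0$,
\begin{equation*}
s\big[\mX\mV\mX+(s-1)\mY\mV\mY\big]-(\mX+(s-1)\mY)\mV(\mX+(s-1)\mY)=(s-1)(\mX-\mY)\mV(\mX-\mY)\succeq0 .
\end{equation*}
Take $\mX=\mI-\alpha\bar\mK$ and $\mY=c\mI$, so that $\mX+(s-1)\mY=(1+(s-1)c)(\mI-\beta\bar\mK)$. Since $\beta^2/q'=s(1+(s-1)c)^{-2}\alpha^2/q$, we obtain
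\begin{equation}\label{eq:compare}
\cL_{q',\beta}(\mV)\preceq\frac{s}{(1+(s-1)c)^2}\Big[\cL_{q,\alpha}(\mV)+(s-1)c^2\mV\Big].
\end{equation}

\paragraph{Part (a).} Let $\rho_q(\alpha)<\rho<1$, take $\mV$ as above, and set $c=\rho$. Then \eqref{eq:compare} gives $\rho_{q'}\le s\rho/(1+(s-1)\rho)$. Equivalently,
\begin{equation*}
\frac{q'\rho_{q'}}{1-\rho_{q'}}\le\frac{q\rho}{1-\rho}.
\end{equation*}
Letting $\rho$ decrease to $\rho_q$ proves monotonicity. If $\rho_1>0$, the case $q'=1$ and Bernoulli's inequality give $1/\rho_q\le1+q(1/\rho_1-1)\le\rho_1^{-q}$. If $\rho_1=0$, there is nothing more to prove.

\paragraph{Part (b).} Take $q'=1$ and $c=1$. Then \eqref{eq:compare} becomes
\begin{equation}\label{eq:lazy}
\mV-\cL_{1,\alpha/q}(\mV)\succeq\frac1q\big(\mV-\cL_{q,\alpha}(\mV)\big),
\end{equation}
which gives the bound on the rate.

Let $\xi=w_i(b_i-\mA_ix^\star)\mA_i^\top/\norm{\mA_i}^2$ and $\mN=\E[\xi\xi^\top]$. The coupling and the normal equations give $\E\xi=0$. Hence $\E e^k=(\mI-\alpha\bar\mK)^ke^0\to0$. Apart from terms linear in $\E e^k$, the second moment evolves by $\mV\mapsto\cL_{q,\alpha}(\mV)+\alpha^2\mN/q$. It therefore converges to the fixed point $\mSig$ of this map, and $h_q(\alpha)=\operatorname{tr}\mSig$.

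By \eqref{eq:lazy}, $\mSig-\cL_{1,\alpha/q}(\mSig)\succeq(\alpha/q)^2\mN$. Apply the order-preserving map $\sum_{k\ge0}\cL_{1,\alpha/q}^k$ to both sides and take traces. This gives $h_q(\alpha)\ge h_1(\alpha/q)$. \qed

\section{Proof of \Cref{lem:nested}}\label{app:nested}
For the current error $e$, put
\begin{equation*}
z_r=\frac{\E\norm{\mPi_re}^2}{\nu_r\mu_r},\qquad f=\E\ve{e}{\mH e}=\sum_r\nu_r\mu_r^2z_r .
\end{equation*}
The $q$ rows of an iteration are independent of each other and of $e$. One step with parameter $\alpha$ therefore gives
\begin{equation*}
\E\norm{\mPi_re^+}^2\le(1-\alpha\mu_r)^2\E\norm{\mPi_re}^2+\frac{\alpha^2}{q}\E\big[\norm{\mPi_ra}^2\ve{a}{e}^2\big],
\end{equation*}
and by \Cref{ass:levels},
\begin{equation}\label{eq:z}
z_r^+\le(1-\alpha\mu_r)^2z_r+\alpha^2f .
\end{equation}
Call the sum of $\alpha^2f$ over a run of steps the \emph{noise} of that run. Every step of $\cS_j$ lies in $(0,1/\lambda_j]$. During $\cS_j$, each $z_r$ in a level $l>j$ thus increases by at most the noise accumulated so far.

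Set $\eps_j=8j\eta\le\eps$ and $c_j=3(1+3\eta)^j\le4$. We will use the inequalities $t_\circ R_j\ge1$, $\nu t_\circ\le\eta$ and $t_\circ^{-2}\ge1+2\nu$.

\medskip
\noindent\textbf{Claim.} \emph{Let $0\le j\le J$, and let $\zeta,G>0$ satisfy}
\begin{equation}\label{eq:ratio}
\omega\lambda_{j+1}^2\zeta\le G\le t_\circ^{-2}\lambda_{j+1}^2\zeta .
\end{equation}
\emph{Suppose that, at the start of $\cS_j$,}
\begin{equation}\label{eq:start}
z_r\le\zeta\ \text{ in levels }1,\dots,j,\qquad\sum_{r\text{ in levels }>j}\nu_r\mu_r^2(z_r+\eps_j\zeta)\le G .
\end{equation}
\emph{Then the noise of $\cS_j$ is at most $\eps_j\zeta$. At its end, $\mu_rz_r\le c_jt_\circ G/\lambda_i$ for every mode $r$ in a level $i\le j$.}
\medskip

The claim is trivial for $j=0$. Assume it for $j-1$. Write $N=N_j$, and denote the steps of level $j$ by $\alpha_s=t_s/\lambda_j$ for $s=1,\dots,N$. For the modes $r$ of level $j$, define $Z_{r,0}=2\zeta$ and, recursively,
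\begin{gather*}
Y_s=\sum_r\nu_r\mu_r^2Z_{r,s},\qquad F_s=Y_s+G,\\
D_s=(1+7\eps)\alpha_s^2F_{s-1},\qquad Z_{r,s}=(1-\alpha_s\mu_r)^2Z_{r,s-1}+D_s .
\end{gather*}
We first estimate this deterministic recursion, and then show that it dominates the true one.

\paragraph{Step 1: decay.} Let $S_s=\max_r\mu_rZ_{r,s}$, so that $Y_s\le\nu\lambda_jS_s$. Then $D_s\le\nu'\alpha_st_sS_{s-1}+2\alpha_s^2G$. Since $\alpha_s\mu_r+\nu't_s\le1$,
\begin{equation*}
\mu_rZ_{r,s}\le(1-\alpha_s\mu_r)S_{s-1}+\alpha_s\mu_r\cdot2\alpha_sG .
\end{equation*}
As $t_s/B\le\alpha_s\mu_r\le1$, it follows that
\begin{equation*}
(S_s-2\alpha_sG)_+\le(1-t_s/B)(S_{s-1}-2\alpha_sG)_+ .
\end{equation*}
Let $S'$ and $S''$ be the values after the first and second phases. By \eqref{eq:ratio}, $\lambda_j\zeta\le R_j^2G/(\omega\lambda_j)$. Using \eqref{eq:counts} in each phase, we obtain successively
\begin{equation}\label{eq:S}
S_0\le2\lambda_j\zeta,\qquad S'\le\frac{2t_\circ G}{\lambda_j}+t_\circ\lambda_j\zeta,\qquad S''\le\frac{3G}{\lambda_j},\qquad S_N\le\frac{3t_\circ G}{\lambda_j}.
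\end{equation}

\paragraph{Step 2: total noise.} Let $X_s=\sum_r\nu_r\mu_rZ_{r,s}\le\nu S_s$. Then
\begin{equation*}
X_s-X_{s-1}\le-\alpha_s(2-t_s)Y_{s-1}+\nu'\alpha_st_s(Y_{s-1}+G)\le-\alpha_sY_{s-1}+\alpha_sG .
\end{equation*}
Consider a phase of $N'$ steps with $t_s=t$ that starts from the value $S$. Telescoping over this phase gives
\begin{equation*}
\sum_s\alpha_s^2Y_{s-1}\le\frac{\nu tS}{\lambda_j}+\frac{N'G}{\lambda_j^2}.
\end{equation*}
By \eqref{eq:S}, the first term on the right is at most $2\eta\zeta$, $\eta\zeta+2G/\lambda_j^2$ and $3G/\lambda_j^2$ in the three phases. Using $N\ge3$, \eqref{eq:ratio} and \eqref{eq:gap}, we conclude that
\begin{equation}\label{eq:D}
\sum_{s=1}^ND_s\le2\Big(3\eta\zeta+(2N+5)\frac{G}{\lambda_j^2}\Big)\le6\eta\zeta+\frac{8N\zeta}{(t_\circ R_j)^2}\le8\eta\zeta .
\end{equation}

\paragraph{Step 3: comparison.} Number the copies of $\cS_{j-1}$ in $\cS_j$ from $0$ to $N$. We show by induction on $s$ that, at the end of copy $s$:
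\begin{enumerate}
\item[(i)] the noise so far is at most $\eps_{j-1}\zeta+D_1+\dots+D_s$;
\item[(ii)] $z_r\le Z_{r,s}$ in level $j$;
\item[(iii)] $\mu_rz_r\le c_{j-1}t_\circ F_s/\lambda_i$ in each level $i<j$.
\end{enumerate}
By \eqref{eq:D}, the bound in (i) never exceeds $\eps_j\zeta$.

For $s=0$, apply the claim for $j-1$ with the pair $(\zeta,F_0)$. Its hypothesis \eqref{eq:start} holds because $z_r+\eps_{j-1}\zeta\le Z_{r,0}$ in level $j$. Its hypothesis \eqref{eq:ratio} holds because $G\le\lambda_j^2\zeta$, and so
\begin{equation*}
2\nu\lambda_j^2\zeta/B^2\le F_0\le(2\nu+1)\lambda_j^2\zeta .
\end{equation*}
This gives (i)--(iii) for $s=0$.

Now assume (i)--(iii) for $s-1$, and write $F=F_{s-1}$. The levels $i<j$ contribute at most $4J\nu t_\circ F\le\eps F$ to $f$. Level $j$ contributes at most $Y_{s-1}$. By (i) and \eqref{eq:start}, the remaining levels contribute at most $G$. Hence $f\le(1+\eps)F$ just before the step $\alpha_s$.

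A mode in a level $i<j$ has $\lambda_j\le\mu_r\le\lambda_i$. By (iii),
\begin{equation*}
\alpha_s^2\mu_r^2z_r\le4\alpha_s^2F\qquad\text{and}\qquad z_r\le\frac{4t_\circ F}{R_{j-1}\lambda_j^2}\le4\alpha_s^2F .
\end{equation*}
Since $(1-\alpha_s\mu_r)^2\le\max\{1,\alpha_s^2\mu_r^2\}$, inequality \eqref{eq:z} shows that these modes satisfy $z_r\le\zeta_s\eqdef6\alpha_s^2F$ after the step.

We apply the claim for $j-1$ to copy $s$ with the pair $(\zeta_s,F_s)$. The noise of the step $\alpha_s$ plus $\eps_{j-1}\zeta_s$ is at most $D_s$. After that step, we therefore have $z_r+\eps_{j-1}\zeta_s\le Z_{r,s}$ in level $j$. In the levels $l>j$, the quantity $z_r+\eps_{j-1}\zeta_s$ exceeds the value of $z_r$ at the start of $\cS_j$ by at most $\eps_j\zeta$. This verifies \eqref{eq:start}.

To verify \eqref{eq:ratio}, note that $(1-t_s)^2F\le F_s\le(1+\nu't_s^2)F\le2F$, that $\lambda_j^2\zeta_s=6t_s^2F$, and that $(1-t_s)/t_s\ge\nu$. Hence
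\begin{equation*}
\frac{\nu^2}{6}\lambda_j^2\zeta_s\le F_s\le t_\circ^{-2}\lambda_j^2\zeta_s .
\end{equation*}
The claim for $j-1$ now gives (i)--(iii) for $s$.

At $s=N$, statement (i) is the required noise bound. Statement (ii) and \eqref{eq:S} give the final bound in level $j$. Since $F_N\le G+\nu\lambda_jS_N\le(1+3\eta)G$, statement (iii) gives it in the levels $i<j$. This proves the claim.

\paragraph{Conclusion.} For $e^0\ne0$, apply the claim with $j=J$,
\begin{equation*}
\zeta=\frac{B\norm{e^0}^2}{\min\{1,\nu\}\lambda_J},\qquad G=\omega\lambda_{J+1}^2\zeta .
\end{equation*}
At the end of $\cS_J$,
\begin{equation*}
\E\norm{e}^2=\sum_r\nu_r\mu_rz_r\le\frac{4J\nu t_\circ G}{\lambda_J}\le\frac{G}{\lambda_J}\le\frac16\norm{e^0}^2 .
\end{equation*}
The length of $\cS_J$ is $\prod_j(N_j+1)-1$. \qed

\section{Proof of \Cref{lem:count}}\label{app:count}
Let $I_j=\{k:|\alpha_k|y_j\ge1/(10T)\}$, so that $I_{j+1}\subseteq I_j$. The factors $g(\alpha_ky_j)$ with $k\notin I_j$ have product at least $(1-\frac1{10T})^{2T}\ge\frac45$. The product over $k\in I_j$ is therefore less than one. In particular, $|I_J|\ge1$.

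For $k\in I_{j+1}$ we have $|\alpha_k|y_j\ge y_j/(10Ty_{j+1})\ge2$, and so $g(\alpha_ky_j)\ge\big(y_j/(20Ty_{j+1})\big)^2$. Taking the logarithm of the product over $I_j$ gives
\begin{equation*}
0>2|I_{j+1}|\log\frac{y_j}{20Ty_{j+1}}-L|I_j| .
\end{equation*}
The lemma follows by iterating this inequality and using $T\ge|I_1|$. \qed

\section{Proof of \Cref{thm:compound}}\label{app:compound}
Recall that $B=1$, $\nu=d/q$ and $\nu'=(1+7\eps)d/q$. Choose $\eps$ small and $d\ge q$ large enough that
\begin{equation*}
s\eqdef\frac{d-1}{1+\nu'}>q-\delta .
\end{equation*}
Implied constants below may depend on $q$, $d$ and $\eps$. The notation $o(1)$ refers to $R\to\infty$ with $J$ fixed.

\paragraph{Upper bound.} Here $\omega=1/6$, and $t_\circ$ and $\eta$ are $\Theta(1/J)$. We can satisfy \eqref{eq:counts} with $N^\circ=O(J\log J)$ and $N_j^*=\lceil(1+\nu')\log(6R_j^2)\rceil$. Take $R_J=J^3$. Condition \eqref{eq:gap} holds for $j=J$ when $J$ is large. It holds for $j<J$, where $R_j=R$, when $R$ is large. By \Cref{lem:nested},
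\begin{equation*}
T_q\le O(J\log J)\,\big((2+o(1))(1+\nu')\log R\big)^{J-1}.
\end{equation*}

\paragraph{Lower bound.} Let $e_j$ be block $j$ of the error. With one thread,
\begin{equation*}
\E\norm{e_j^+}^2=(1-2\alpha\lambda_j)\E\norm{e_j}^2+\alpha^2d\lambda_j\E\ve{e}{\mH e}\ge g(\alpha\lambda_j)\E\norm{e_j}^2,
\end{equation*}
where $g(t)=1-2t+dt^2$. This function satisfies $g(t)\ge(1-t)^2$ and $g(t)\ge1-1/d\ge e^{-1/(d-1)}$. Starting from an error supported in block $j$, we see that a schedule satisfying \eqref{eq:half} has $\prod_kg(\alpha_k\lambda_j)\le1/2$ for every $j$.

If $T_1\le(\log R)^J$ and $R$ is large, then \Cref{lem:count} applies with $y_j=\lambda_j$ and $L=1/(d-1)$. It gives
\begin{equation*}
T_1\ge\big((2-o(1))(d-1)\log R\big)^{J-1}.
\end{equation*}
If $T_1>(\log R)^J$, the same bound holds trivially for large $R$. Hence
\begin{equation*}
\liminf_{R\to\infty}\frac{T_1}{T_q}\ge\frac{s^{J-1}}{O(J\log J)},
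\end{equation*}
which exceeds $(q-\delta)^J$ for all large $J$. \qed

\section{Proof of \Cref{thm:gap}}\label{app:gap}

\subsection{Upper Bounds}
Apply \Cref{lem:nested} with $\eps=1/7$, $\eta=1/(56J)$ and $R_j=R$ for all $j$.

If $q=d$, then $\nu=1$, $t_*=1/3$, $t_\circ=\eta$ and $\omega=1/6$. We may take $N^\circ=\lceil56J\log(168J)\rceil$ and $N_j^*=\lceil3\log(6R^2)\rceil$, so $N_j=O(J\log R)$. Condition \eqref{eq:gap} asks that $R^2\ge4(56J)^3N_j$. This holds for $R\ge C_0J^3$ when $C_0$ is large enough, and the first bound follows.

If $q=dR$, then $\nu=1/R$, $t_\circ=t_*=R/(R+2)$ and $\omega=1/(6R^2)$. Since $1-t_*\le2/R$, we may take $N^\circ=1$ and $N_j^*=5$. Then $N_j=7$, condition \eqref{eq:gap} holds, and $T_q\le8^J$.

\subsection{Lower Bound}
We show that the reciprocal of a weighted geometric mean of the block errors is almost a supermartingale. Let $K=R/2$ and $\theta_j=K^j/\sum_{l=1}^JK^l$ for $0\le j\le J$. Choose $e^0$ with $\norm{e_j^0}^2=\theta_j$ for $j=1,\dots,J$, so that $\norm{e^0}=1$.

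\paragraph{One block.} Condition on the past, so that $\alpha$ and $e$ are fixed, and suppose that every block $e_j$ is nonzero. Write $a_{(j)}$ for block $j$ of the next row, and put
\begin{equation*}
u_j=\frac{\ve{a_{(j)}}{e_j}}{\sqrt{d\lambda_j}\,\norm{e_j}},\qquad
v_j=\frac{\sum_{l\ne j}\ve{a_{(l)}}{e_l}}{\sqrt{d\lambda_j}\,\norm{e_j}},\qquad
\beta_j=\alpha d\lambda_j .
\end{equation*}
Dropping the index $j$ on the right, we have
\begin{equation*}
\varrho_j\eqdef\frac{\norm{e_j^+}^2}{\norm{e_j}^2}=1-u^2+\big((1-\beta)u-\beta v\big)^2 .
\end{equation*}
The variable $v$ is symmetric and independent of $u$. The variable $u$ is a weighted sum of independent signs with $\E u^2=1/d$ and $\E u^4\le3/d^2$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeff}
\mathbb{P}(u^2>1/20)\le2e^{-d/40}=2e^{-30R^2}.
\end{equation}
Let $\gamma_j=\E[\mathbf{1}\{u^2\le1/20\}/\varrho_j]-1$, where the quotient is read as zero when $u^2>1/20$. We claim that
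\begin{equation}\label{eq:gamma}
\gamma_j\le\frac{3|\beta_j|}{d}\quad\text{always},\qquad\gamma_j\le-\frac1{25}\quad\text{if }|\beta_j|>16R .
\end{equation}

Suppose that $u^2\le1/20$. If $|\beta|>1$, the first bound follows from $1/\varrho_j\le1/(1-u^2)\le1+2u^2$. If $|\beta|\le1$, put
\begin{equation*}
s_0=1-u^2+(1-\beta)^2u^2\ge1-2|\beta|u^2\ge0.9,\qquad s=s_0+\beta^2v^2,\qquad t=2\beta(1-\beta)uv .
\end{equation*}
The two signs of $v$ give $\varrho_j=s\mp t$, and $t^2\le16u^2\beta^2v^2\le s\beta^2v^2$. The average of $1/\varrho_j$ over these signs is
\begin{equation*}
\frac{s}{s^2-t^2}\le\frac1{s_0}\le1+3|\beta|u^2 .
\end{equation*}
Taking expectations proves the first bound in \eqref{eq:gamma}.

If $|\beta|>16R$, then $(1-\beta)^2\ge200R^2=d/6$. Put $y=du^2/6$. For at least one sign of $v$ we have $\varrho_j\ge1-u^2+y\ge(1-u^2)(1+y)$, and for both signs $\varrho_j\ge1-u^2$. When $u^2\le1/20$, the average of $1/\varrho_j$ over the two signs is thus at most
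\begin{equation*}
1+2u^2-\frac{y}{2(1+y)} .
\end{equation*}
This expression is positive for every $u$. Also $\E[y/(1+y)]\ge\E y-\E y^2\ge\frac16-\frac1{12}$. Hence $\gamma_j\le\frac2d-\frac1{24}\le-\frac1{25}$, which proves \eqref{eq:gamma}.

\paragraph{All blocks.} We next show that
\begin{equation}\label{eq:sum}
\sum_{l=1}^J\theta_l\gamma_l\le\frac{\theta_0}{25}\le\frac1{25K^J}.
\end{equation}
If $|\beta_l|>16R$ for all $l$, every term is negative. Otherwise, let $j$ be the first index with $|\beta_j|\le16R$. Since $\theta_{l+1}|\beta_{l+1}|=\frac12\theta_l|\beta_l|$,
\begin{equation*}
\sum_{l\ge j}\theta_l\gamma_l\le\frac{96R\,\theta_j}{d}=\frac{\theta_{j-1}}{25}.
\end{equation*}
For $j=1$ this is \eqref{eq:sum}. For $j>1$, the terms with $l<j$ are negative, and the term $l=j-1$ is at most $-\theta_{j-1}/25$. The whole sum is then nonpositive.

\paragraph{The supermartingale.} Let $\mathcal{G}_k$ be the event that $u_j^2\le1/20$ for all $j$ in each of the first $k$ iterations. On this event no block vanishes. By \eqref{eq:hoeff}, $\mathbb{P}(\mathcal{G}_T^c)\le2JTe^{-30R^2}$. Define
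\begin{equation*}
\Psi_k=\prod_{j=1}^J\Big(\frac{\theta_j}{\norm{e_j^k}^2}\Big)^{\theta_j}\ \text{ on }\mathcal{G}_k,\qquad\Psi_k=0\ \text{ otherwise}.
\end{equation*}
Then $\Psi_0=1$. The weighted arithmetic--geometric mean inequality gives $\norm{e^k}^2\ge1/\Psi_k$ on $\mathcal{G}_k$. It also gives
\begin{equation*}
\Psi_{k+1}\le\Psi_k\sum_{j=1}^J\theta_j\frac{\mathbf{1}\{u_j^2\le1/20\}}{\varrho_j}.
\end{equation*}
By \eqref{eq:sum}, $\Psi_k\exp(-k/(25K^J))$ is a nonnegative supermartingale. The maximal inequality for such processes, with the bound on $\mathbb{P}(\mathcal{G}_T^c)$, proves \eqref{eq:adaptive}.

Finally, let $T\le K^J$. Since $J\le R$, we have $\mathbb{P}(\mathcal{G}_T)\ge0.99$. By the Cauchy--Schwarz inequality,
\begin{equation*}
0.99^2\le\E[\Psi_T]\;\E\norm{e^T}^2\le e^{1/25}\,\E\norm{e^T}^2 .
\end{equation*}
Thus \eqref{eq:half} fails, and $T_1>K^J$. \qed

\section{Proof of \Cref{lem:move}}\label{app:move}
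Work in an orthonormal eigenbasis of $\mH$, with eigenvalues $\mu_1\ge\dots\ge\mu_n$ and $\mu=\mu_r$. Write $a(l)$ for the coordinates of $a$.

\paragraph{Changing the probabilities.} Every row satisfies $\sum_{l\ge r}a(l)^2\le\chi\mu\le1/2$, so $\sum_{i<r}a(i)^2\ge1/2$. Since $\E a(r)^2=\mu$ and $n\le\chi$, some $i<r$ satisfies $\E[a(i)^2a(r)^2]\ge\mu/(2\chi)$. Put
\begin{equation*}
\xi=\frac{a(i)a(r)}{\sqrt{\chi\mu}},\qquad\mDel=\E[\xi\,aa^\top].
\end{equation*}
Then $|\xi|\le1$, $\E\xi=0$ and $\mDel_{ir}^2\ge\mu/(4\chi^3)$.

For $|s|\le s_0\eqdef1/(3qT)$, multiply the probability of each row by $1+s\xi$. This gives a probability distribution. Its second moment matrix $\mH_s=\mH+s\mDel$ is positive semidefinite and has trace one.

The probability of each sequence of $qT$ rows grows by a factor of at most $e^{1/3}<3/2$. Under the new distribution, the same schedule therefore satisfies $\E\norm{e^T}^2\le\frac34\norm{e^0}^2$. The mean error is $\varphi(\mH_s)e^0$, where $\varphi(y)=\prod_k(1-\alpha_ky)$. By Jensen's inequality,
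\begin{equation}\label{eq:robust}
\varphi(y)^2\le\tfrac34\quad\text{for every eigenvalue $y$ of $\mH_s$ and every }|s|\le s_0 .
\end{equation}

\paragraph{Moving an eigenvalue.} Let $y_0$ be the smaller eigenvalue of the principal submatrix of $\mH_s$ on the indices $i,r$. It satisfies
\begin{equation*}
((\mH_s)_{ii}-y_0)((\mH_s)_{rr}-y_0)=s^2\mDel_{ir}^2,
\end{equation*}
and both factors lie in $[0,1]$. Hence $y_0\le(\mH_s)_{rr}-s^2\mDel_{ir}^2$.

The sum of the $n-r+1$ smallest eigenvalues of $\mH_s$ is at most its trace on any subspace of that dimension. Use the subspace spanned by the eigenvector for $y_0$ and the basis vectors $r+1,\dots,n$. Writing $\mu_l(s)$ for the ordered eigenvalues of $\mH_s$, we get
\begin{equation*}
\sum_{l\ge r}\mu_l(s)\le\sum_{l\ge r}\mu_l+s\sum_{l\ge r}\mDel_{ll}-s^2\mDel_{ir}^2 .
\end{equation*}
Choose $s=\pm s_0$ so that the linear term is nonpositive. Then some $l\ge r$ satisfies
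\begin{equation*}
0\le\mu_l(s)\le\mu_l-\delta\mu,\qquad\delta\eqdef\frac{s_0^2}{4\chi^4}=\frac{16T}{Q}.
\end{equation*}
Since $\mu_l(\cdot)$ is continuous, \eqref{eq:robust} shows that $\varphi^2\le3/4$ on $[\mu_l-\delta\mu,\mu_l]\subseteq[0,\mu]$.

\paragraph{Avoiding the roots.} The upper half of this interval has length $\delta\mu/2$ and lies in $[\mu/Q,\mu]$. As $\varphi$ has at most $T$ roots, this half contains a point $y$ at distance at least $\delta\mu/(8T)$ from all of them. If $|\alpha_k|\ge1/(2\mu)$, then $|1-\alpha_ky|\ge\delta/(16T)=1/Q$. Otherwise, $|1-\alpha_ky|\ge1/2$. \qed

\section{Proof of \Cref{thm:converse}}\label{app:converse}
Let $T=T_q$, take $Q$ as in \Cref{lem:move}, and put $B=Q^{10}$. Let $\lambda_1$ be the largest eigenvalue of $\mH$. Let $\lambda_{j+1}$ be the largest eigenvalue below $\lambda_j/B$, as long as one exists. This defines $\lambda_1,\dots,\lambda_J$ with $J\le n\le\chi$. Set $R_j=\lambda_j/\lambda_{j+1}>B$ for $j<J$, and set $R_J=B$.

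\paragraph{There are few levels.} For $2\le j\le J$ we have $\lambda_j\le1/B\le1/(2\chi)$, so \Cref{lem:move} provides a point $y_j\in[\lambda_j/Q,\lambda_j]$. Since $20T\le Q$,
\begin{equation*}
\frac{y_j}{20Ty_{j+1}}\ge\frac{R_j}{Q^2}\ge R_j^{4/5}\qquad(2\le j<J).
\end{equation*}
Apply \Cref{lem:count} to $y_2,\dots,y_J$ with $g(t)=(1-t)^2$ and $L=2\log Q$. This gives
\begin{equation}\label{eq:levels}
T\ge\prod_{j=2}^{J-1}\frac{4\log R_j}{5\log Q},
\end{equation}
which is trivial when $J\le2$. Every factor is at least $8$, so $J\le2+\log_8T$.

\paragraph{A sequential schedule.} We apply \Cref{lem:nested} with one thread and $\eps=1/7$. The modes are the lines spanned by an orthonormal eigenbasis. Level $j$ contains those with eigenvalue in $[\lambda_j/B,\lambda_j]$.

Every row satisfies $\norm{\mPi_ra_i}^2\le\chi\mu_r$, and a level has at most $n\le\chi$ modes. We can therefore choose numbers $\nu_r\ge\chi$ that sum to $\nu=\chi^2$ in each level, and \Cref{ass:levels} holds. Then $\omega=1/(6B^2)$, and each of $\eta$, $t_\circ$ and $t_*$ is at least $1/(56\chi^3)\ge1/Q$. We can satisfy \eqref{eq:counts} with
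\begin{equation*}
N^\circ=\lceil BQ\log(3Q)\rceil,\qquad N_j^*=\lceil BQ\log(6B^2R_j^2)\rceil ,
\end{equation*}
so that $N_j+1\le8BQ\log R_j$. Condition \eqref{eq:gap} holds because
\begin{equation*}
\frac{R_j^2}{\log R_j}\ge B^{3/2}=BQ^5\ge32BQ^4 .
\end{equation*}

\paragraph{Combining the bounds.} We have $\log R_J=10\log Q$, and $R_1\le\kappa$ if $J\ge2$. By \Cref{lem:nested} and \eqref{eq:levels},
\begin{equation*}
T_1\le(8Q^{11})^J\prod_{j=1}^J\log R_j\le T\,(80Q^{11}\log Q)^J\log(e\kappa)\le T\,Q^{12J}\log(e\kappa).
\end{equation*}
The theorem follows from $J\le2+\log_8T$ and $Q\le(5\chi qT)^4$. \qed

\end{document}
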